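# An extremal types theorem for strongly confined unitary random-matrix models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multicritical soft-edge laws are obtained by retuning the confinement potential as the matrix size $N$ grows. We ask which edge laws a single $N$-independent weight can produce. We assume strong confinement (Carleman's condition) and no regularity. If, under a common affine rescaling, each of the top levels has a continuous limit distribution as $N\to\infty$, we prove that these levels converge jointly to the Airy process or to a hard-edge Bessel process. The second case requires a support that is bounded above. Along subsequences there is no such restriction: one smooth potential produces every edge law of every sequence of unitary ensembles.

---

The levels $\varepsilon_1>\dots>\varepsilon_N$ of a unitary-invariant random matrix have the joint law

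$$
\frac1{\mathcal Z_N}\prod_{i<j}(\varepsilon_i-\varepsilon_j)^2\prod_i d\mu(\varepsilon_i),\tag{1}
$$

where $d\mu=e^{-2V}d\varepsilon$ and $V$ is the confinement potential. We allow $\mu$ to be any *weight*, that is, a positive measure on $\mathbb R$ with infinite support and finite moments. Let $P_n$ be its orthonormal polynomials and $c_n>0$ their off-diagonal recurrence coefficients. The levels form a determinantal process with kernel $K_N(x,y)=\sum_{n<N}P_n(x)P_n(y)$ relative to $\mu$.

We call the confinement *strong* if

$$
\sum_n 1/c_n=\infty .\tag{2}
$$

This holds whenever $V$ grows at least linearly. Indeed, then $(c_1\cdots c_n)^2\mu(\mathbb R)\le\int\varepsilon^{2n}d\mu\le (Cn)^{2n}$, and Carleman's inequality gives (2).

Three kinds of laws are familiar at the upper end of the spectrum.

• A *regular soft edge* is described by the Airy kernel [1]

$$
K_{\rm Ai}(s,s')=\frac{{\rm Ai}(s){\rm Ai}'(s')-{\rm Ai}'(s){\rm Ai}(s')}{s-s'} .\tag{3}
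$$

Its universality is known, for example, for fixed polynomial potentials [2], and for potentials $NV$ with $V$ sufficiently smooth and a regular equilibrium measure [3].

• A *hard edge*, such as that of a Jacobi weight [4], is described by the Bessel kernel of order $\alpha>-1$ [1]. In the variables $t=-s>0$ and $t'=-s'>0$ it reads

$$
K_\alpha=\frac{J_\alpha(\sqrt t)\sqrt{t'}J_\alpha'(\sqrt{t'})-\sqrt tJ_\alpha'(\sqrt t)J_\alpha(\sqrt{t'})}{2(t-t')} .\tag{4}
$$

• At a *multicritical soft edge* [5] of order $m=2,4,\dots$, the scaled density of states grows like $|s|^{m+1/2}$ as $s\to-\infty$. Kanzieper and Freilikher [6] proposed explicit universal kernels for these edges. The rigorous limits involve the Painlevé I hierarchy [7]. Nothing below depends on their explicit form.

The model of Ref. [6] has no factor $N$ in front of the potential. The tuning to a multicritical point, however, ties the coefficients of $V$ to the endpoint of the spectrum, and hence to $N$. Could one fixed potential, perhaps very irregular, stay multicritical as its edge moves out? More generally, which edge laws can a fixed weight produce?

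Take arbitrary $D_N\in\mathbb R$ and $\Delta_N>0$. Put $s_k^{(N)}=(\varepsilon_k-D_N)/\Delta_N$, and let $\Lambda_N(s)$ be the mean number of these points above $s$.

**Theorem 1.** *Let $\mu$ be an $N$-independent weight satisfying (2). Assume one of the following as $N\to\infty$ through all integers.*

*(a) For each $k$, $s_k^{(N)}$ converges in law to a real random variable with a continuous distribution function.*

*(b) On some interval $U=(s_0,\infty)$, with $s_0\ge-\infty$, $\Lambda_N$ converges pointwise to a finite continuous function $\Lambda$ with $\Lambda(s_0+)=\infty$ and $\Lambda(\infty)=0$.*

*Then, after one fixed increasing affine change of $s$, the sequence $(s_k^{(N)})_{k\ge1}$ converges in finite-dimensional distributions to the ordered points of the process (3) or of one of the processes (4). The second case occurs only if the support of $\mu$ is bounded above.*

Thus a fixed finite potential of at least linear growth has either the Airy law or no edge limit of this kind. No fixed strongly confining weight has a multicritical density of states in the sense of (b). It is essential that $N$ runs through all integers.

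**Theorem 2.** *There is a $C^\infty$ potential $V(\varepsilon)\ge\varepsilon^2$ with the following property. Let $(s_k)_{k\ge1}$ be the limit in finite-dimensional distributions of the rescaled top levels of any sequence of ensembles (1), whose weights may depend on the size. Then $(s_k)$ is also the limit of suitably rescaled top levels for $V$, along a subsequence of $N$.*

Theorem 1 is a counterpart of the Fisher–Tippett–Gnedenko theorem for independent variables [8]. Theorem 2 is a counterpart of Doeblin's universal laws [9].

The closest earlier classification known to us is due to Eichinger, Lukić and Woracek [10]. They determine the limits of $K_N$ at a fixed point under regularly varying scaling. Their list includes (4), but not (3), which needs a moving centre. Levin and Lubinsky [11] reduce Airy universality to universality on the diagonal, under hypotheses on the equilibrium measures. Bourgade and Huang [12] characterize the Airy process by loop equations. In Theorem 1 the centre, the scale and the limiting profile are all unknown, and no equilibrium measure is used.

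As in classical extreme value theory, the idea is that a limit must reproduce itself when $N$ is increased. This forces a linear differential equation for the wavefunctions, which in Ref. [6] came from the explicit potential. The phase functions and transfer matrices we use belong to de Branges' theory [13]. We also use the standard fact that (3) and (4) are orthogonal projections of infinite rank.

**A.** We begin with compactness, after reducing (a) to (b).

The number $X_N(s)$ of rescaled levels above $s$ has variance at most its mean $\Lambda_N(s)$. Under (a), $\mathbb P(X_N(s)\ge k)$ tends to a continuous function $p_k(s)$ with $p_k(-\infty)=1$ and $p_k(\infty)=0$. If the sequence $\Lambda_N(s)$ is unbounded, Chebyshev's inequality gives $p_k(s)=1$ for all $k$. If it is bounded, then $\mathbb P(X_N(s)\ge k)\le C/k^2$, so $\Lambda_N(s)\to\sum_kp_k(s)$. Let $s_0<\infty$ be the infimum of the points of the second kind. Then $p_k(s_0+)=1$ for all $k$, and (b) follows.

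From now on we assume (b). Set $\Lambda=\infty$ on $[-\infty,s_0]$. By monotonicity, $\Lambda_N(s_N)\to\Lambda(s)$ whenever $s_N\to s\in[-\infty,\infty]$. The measures $\nu_N=-d\Lambda_N$ converge vaguely on $U$ to the atomless measure $\nu=-d\Lambda$.

Let $A_N(x)=D_N+\Delta_Nx$. Working *in frame $N$* means using the variable $x=A_N^{-1}\varepsilon$. We keep the letters $\mu,P_n,K_n$ for the transported objects. With $[u,w]=u_1w_2-u_2w_1$, the Christoffel–Darboux formula reads

$$
K_N(x,y)=\frac{[Y(x),Y(y)]}{y-x},\qquad Y=\Big(P_{N-1},\ \frac{c_N}{\Delta_N}P_N\Big).\tag{5}
$$

The vector $Y$ may be multiplied by any matrix in $SL_2(\mathbb R)$. Since $Y_2/Y_1$ preserves the upper and lower half-planes, we can arrange that $Y_1+iY_2$ vanishes at $i$. All its zeros $z_1=i,z_2,\dots,z_N$ have $y_j={\rm Im}\,z_j>0$.

On the real line write

$$
Y=|Y|e_N,\qquad e_N=(\cos\varphi_N,\sin\varphi_N),\qquad \sigma_N=|Y|^2\mu .
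$$

Relative to $\sigma_N$ the kernel is $H_N(x,y)=[e_N(x),e_N(y)]/(y-x)$, and

$$
\nu_N=\varphi_N'\sigma_N,\qquad \varphi_N'(x)=\sum_j\frac{y_j}{(x-z_j)(x-\bar z_j)} .\tag{6}
$$

The function $\Theta_N=e^{2i\varphi_N}=(Y_1+iY_2)/(Y_1-iY_2)$ is a Blaschke product with zeros $z_j$. For ${\rm Im}\,w>0$, the identity $\int|K_N(x,w)|^2d\mu=K_N(\bar w,w)$ becomes

$$
\int\frac{{\rm Im}\,w}{|x-w|^2}\,|\Theta_N(x)-\Theta_N(w)|^2\,d\sigma_N(x)=1-|\Theta_N(w)|^2 .\tag{7}
$$

Hence each $y_j|x-z_j|^{-2}\sigma_N$ is a probability measure. In particular $\int d\sigma_N/(1+x^2)=1$.

**Lemma 1.** *Every subsequence has a further subsequence along which $\sigma_N\to\sigma$ vaguely and $e_N\to e=(\cos\varphi,\sin\varphi)$ locally uniformly on a complex neighbourhood of $U$. On $U$ we have $\varphi'>0$ and $\nu=\varphi'\sigma$. Also*

$$
\int\frac{d\sigma}{1+x^2}\le1,\tag{8}
$$

*and $\Theta=e^{2i\varphi}$ continues to an analytic map of the upper half-plane into the unit disc. If $U=\mathbb R$, then $H(x,y)=[e(x),e(y)]/(y-x)$ satisfies*

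$$
H(x,y)=\int H(x,t)H(t,y)\,d\sigma(t)+B(e(x),e(y))\tag{9}
$$

*for some bilinear form $B$ on $\mathbb R^2$.*

We call such a pair $(e,\sigma)$ a *limit state*.

*Proof.* Suppose that zeros $z_j$ approach a point $x_0\in U$. The probability measures $y_j|x-z_j|^{-2}\sigma_N\le\nu_N$ give mass $O(y_j)$ to the complement of any neighbourhood of $x_0$. This would make $x_0$ an atom of $\nu$.

The zeros therefore stay away from each compact interval $I\subset U$ for large $N$. Put

$$
\Sigma_N=\sum_j\frac{y_j}{|z_j+i|^2}\ge\frac14 .
$$

By (6), $\varphi_N'=O(\Sigma_N)$ on a complex neighbourhood of $I$, and $\varphi_N'\asymp\Sigma_N$ on $I$.

Suppose that $\Sigma_N\to\infty$ along a subsequence. Then

$$
|\Theta_N(w)|^2=\prod_j\Big(1-\frac{4y_j\,{\rm Im}\,w}{|w-\bar z_j|^2}\Big)\to0 .
$$

By (7), $\int{\rm Im}\,w\,|x-w|^{-2}d\sigma_N\to1$ for every $w$. Uniqueness in the Herglotz representation gives $\sigma_N\to dx/\pi$. Then $\nu_N(I)\to\infty$, a contradiction. So $\Sigma_N$ is bounded, and the theorems of Montel and Helly give everything except (9).

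For (9), start from $H_N(x,y)=\int H_N(x,t)H_N(t,y)\,d\sigma_N(t)$. The integrand differs from

$$
\frac{[e_N(x),e_N(t)]\,[e_N(y),e_N(t)]}{1+t^2}
$$

by a term that converges locally uniformly in $t$ and is uniformly $O(|t|^{-3})$. That term passes to the limit under the integral. The displayed term integrates to a bounded bilinear form in $e_N(x),e_N(y)$, and these forms converge along a subsequence. ∎

Fix $x_*\in U$ and $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\int\chi\,d\nu>0$. In a limit state, $\sigma$ is atomless on $U$, and $[e,\xi]$ has isolated zeros for each vector $\xi\ne0$. By compactness there is $\gamma>0$ such that, for large $N$,

$$
\int\chi\,[e_N,\xi]^2d\sigma_N\ge\gamma|\xi|^2\qquad(\xi\in\mathbb R^2).\tag{10}
$$

Next we add levels while staying in frame $N$. For $M\ge N$ put

$$
\nu_{N,M}=K_M(x,x)\mu,\qquad \eta=\int\chi\,d(\nu_{N,M}-\nu_N).
$$

**Lemma 2.** *There is $\eta_0>0$ such that the following holds for large $N$ whenever $\eta\le\eta_0$. There is a real matrix polynomial $T$ for which $TY$ represents $K_M$ as in (5). There is also a real traceless matrix $S=O(\eta)$, with $[u,Su]\ge0$ for all $u$, such that*

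$$
T(x)=I+(x-x_*)S+O(\eta^2),\qquad \nu_{N,M}-\nu_N=\big([e_N,Se_N]+O(\eta^2)\big)\sigma_N .
$$

*The errors are uniform in $N,M$ and locally uniform in $x$, which may be complex in the first formula.*

*Proof.* Put $Z_N=Y$. If $Z_n$ represents $K_n$, its components span the same plane as $P_{n-1},P_n$. Thus $P_n=[Z_n,\xi_n]$ for some $\xi_n\in\mathbb R^2$. Define

$$
Z_{n+1}=\big(I+(x-x_*)S_n\big)Z_n,\qquad S_nu=[u,\xi_n]\,\xi_n .
$$

This increases $[Z_n(x),Z_n(y)]$ by $(y-x)P_n(x)P_n(y)$, so $Z_{n+1}$ represents $K_{n+1}$. The matrix $S_n$ is traceless and has norm $|\xi_n|^2$.

Let $\tau_n=\sum_{N\le l<n}|\xi_l|^2$. As long as $\tau_n\le1$,

$$
P_n=|Y|\big([e_N,\xi_n]+O(\tau_n|\xi_n|)\big).
$$

By (10), there is a fixed $\tau_*>0$ such that $\tau_n\le\tau_*$ implies $\int\chi P_n^2d\mu\ge\gamma|\xi_n|^2/2$. Summing over these $n<M$ gives $\eta\ge\frac\gamma2\min(\tau_M,\tau_*)$. Hence $\tau_M=O(\eta)$ for small $\eta$. Take $S=\sum_{N\le n<M}S_n$, and expand the matrix product and the sum $\sum P_n^2$. ∎

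**B.** We now study how the frames move. Give the group of increasing affine maps a left-invariant Riemannian metric, and let $|g|$ be the distance from $g$ to the identity. Put $g_{N,M}=A_N^{-1}A_M$, so that $\nu_{N,M}$ is the image of $\nu_M$ under $g_{N,M}$. Let $\Gamma$ be the set of limit points of $g_{N,M}$ as $M\ge N\to\infty$. We need three facts.

(i) Every $g\in\Gamma$ satisfies $\Lambda\circ g^{-1}\ge\Lambda$. This holds because $\nu_{N,M}\ge\nu_N$.

(ii) The *steps* $g_{N,N+1}$ form a precompact set. Their limit points satisfy $\Lambda\le\Lambda\circ g^{-1}\le\Lambda+1$, and hence $g(U)=U$. Indeed, $\nu_{N,N+1}-\nu_N$ is a probability measure. So if $\Lambda(s_1)=1$ and $\Lambda(s_2)=3$, the preimages of $s_1$ and $s_2$ under the steps accumulate only in the disjoint compact sets $\{1\le\Lambda\le2\}$ and $\{3\le\Lambda\le4\}$.

(iii) There is $\delta_0>0$ such that every $g\in\Gamma$ with $|g|\le\delta_0$ satisfies $g(U)=U$ and $\nu\le g_*\nu\ll\nu$. Indeed, $\eta\to\int(\chi\circ g-\chi)\,d\nu=O(|g|)$. Lemma 2 then bounds $\nu_{N,M}$ by a constant multiple of $\nu_N$ on each compact subset of $U$. This rules out $g(s_0)>s_0$, and (i) rules out $g(s_0)<s_0$.

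The next lemma is the only place where strong confinement is used.

**Lemma 3.** *The sequence $A_N$ does not converge, and $U=\mathbb R$.*

*Proof.* In frame $N$ write $P_N=[Y,\xi]$ and $P_{N-1}=[Y,\xi']$. By (5), $\Delta_N/c_N=|[\xi,\xi']|\le|\xi|^2+|\xi'|^2$. In the original variable, (10) gives

$$
\frac1{c_N}\le\frac1{\gamma\Delta_N}\int\chi(A_N^{-1}\varepsilon)\,(P_N^2+P_{N-1}^2)\,d\mu .
$$

Suppose that $\Delta_l\ge\Delta$ and $A_M^{-1}A_l({\rm supp}\,\chi)\subset(s,\infty)$ for all $N\le l\le M$. Summing over $l$ gives

$$
\sum_{l=N}^M\frac1{c_l}\le\frac{2(\Lambda_M(s)+1)}{\gamma\Delta}.\tag{11}
$$

If $A_N$ converged, we could fix $s\in U$, $\Delta$ and a large $N$, and let $M\to\infty$. This would contradict (2).

Now suppose that $s_0$ is finite. We may assume $s_0=0$. Let $N'\le\infty$ be the first index after $N$ with $\Delta_{N'}/\Delta_N\notin(\frac12,2)$. For finite $M\in[N,N']$ write $g_{N,M}(x)=a_Mx+b_M$. By (ii), the $a_M$ stay in a fixed compact subset of $(0,\infty)$, and $b_{M+1}-b_M\to0$ uniformly as $N\to\infty$.

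We claim that $\sup_M|b_M|\to0$. Otherwise, along a subsequence, the $b_M$ become dense in some bounded interval. Given $R$ distinct points of that interval, we obtain limits $g_1,\dots,g_R$ of maps $g_{N,M}$, along a common subsequence, that send $0$ to these points. They lie in a compact set independent of $R$. For large $R$, two of them are within distance $\delta_0$. Then $g_i^{-1}g_j$ or its inverse belongs to $\Gamma$ and moves $0$, contrary to (iii).

The limit points of these $g_{N,M}$ are therefore dilations $x\mapsto ax$, and (i) forces $a\ge1$. So, for large $N$, $\Delta_{N'}\ge2\Delta_N$ whenever $N'$ is finite. Moreover, (11) applies with a fixed $s>0$ and gives

$$
\sum_{N\le l<N'}\frac1{c_l}\le\frac C{\Delta_N}.
$$

Iterating $N\mapsto N'$ bounds the tail of (2) by a geometric series, a contradiction. ∎

**Lemma 4.** *The steps $g_{N,N+1}$ tend to the identity.*

*Proof.* Suppose that $g_{N,N+1}\to g\ne{\rm id}$ along a subsequence. If $g(x)<x$ near $-\infty$, then by (i) $\Lambda$ is bounded along an orbit of $g$ tending to $-\infty$, which is impossible. So $g(x)>x$ on some $(-\infty,t_0]$. Then $g^{-1}$ has slope $a\ge1$, and $t_k=g^{-k}t_0\to-\infty$. The measure $g_*\nu-\nu=\lim P_N^2\mu$ is nonnegative. It is nonzero because $\Lambda(t_k)\to\infty$.

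On $[t_1,t_0]$ the measures $g^k_*\nu$ increase with $k$, and by (ii) they have mass at most $1$. Their limit is nonzero and atomless. Choose a small interval $I$ about a point of its support in $(t_1,t_0)$, and let $J\subset(t_1,t_0)$ be the concentric interval of twice the length. The intervals $I_k=g^{-k}I$ are disjoint. With $J_k=g^{-k}J$, we have

$$
\nu(I_k)>2\beta>0,\qquad \nu(J_k)<\tfrac12\qquad(k\ge k_0\ge1).
$$

We use $\nu_N(I_k)=\iint_{I_k\times\mathbb R}K_N^2\,d\mu\,d\mu$ and $K_N(x,y)^2\le K_N(x,x)K_N(y,y)$. For any fixed $R$ and large $N$, they give

$$
\iint_{I_k\times J_k^c}K_N^2\,d\mu\,d\mu\ge\beta\qquad(k_0\le k\le R).\tag{12}
$$

Write $f=P_N=[Y,\xi]$. Since $[e_N,\xi]^2\sigma_N$ has a nonzero limit, $|\xi|$ is bounded below. Choose a bounded $\xi'$ with $[\xi,\xi']=1$, and put $h=[Y,\xi']$. Then

$$
K_N(x,y)^2\le2\,\frac{f(x)^2h(y)^2+h(x)^2f(y)^2}{(x-y)^2},\qquad \int f^2d\mu=1,\qquad\int\frac{h^2d\mu}{1+x^2}\le C .
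$$

The constants below do not depend on $R$.

If $a>1$, then $(x-y)^{-2}\le C/(1+x^2+y^2)$ on $I_k\times J_k^c$. Summing (12) gives $\beta(R-k_0)\le C$, which fails for large $R$.

If $a=1$, the midpoints $x_k$ of the $I_k$ form an arithmetic progression. Put

$$
F_k=\int\frac{f^2d\mu}{1+(x-x_k)^2},\qquad G_k=\int\frac{h^2d\mu}{1+(x-x_k)^2}.
$$

Then $\sum F_k\le C$ and $\sum G_k/k^2\le C$, while (12) gives $1\le CF_kG_k$. By Cauchy–Schwarz,

$$
\sum_{k=k_0}^R\frac1k\le C\sum_k\frac{\sqrt{F_kG_k}}k\le C' .
$$

This also fails for large $R$. ∎

**C.** We can now differentiate along the motion of the frame. By Lemma 3, $(A_N)$ is not a Cauchy sequence. So for every small $\delta>0$ and every $N$ there is a first $M=M(N,\delta)>N$ with $|g_{N,M}|\ge\delta$. By Lemma 4, $|g_{N,M}|\to\delta$.

For analytic plane curves with nonconstant direction, write $e\sim\tilde e$ if $\tilde e(x)$ is parallel to $Le(x)$ for a constant invertible matrix $L$. Equivalently, their slopes have the same Schwarzian derivative.

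Fix a limit state $(e,\sigma)$. For each $\delta$, pass to a further subsequence along which $g_{N,M}$, $S$ and $T$ converge and $(e_M,\sigma_M)$ tends to a limit state $(e_\delta,\sigma_\delta)$. The limits satisfy $|g_\delta|=\delta$ and $S_\delta=O(\delta)$, and Lemma 2 gives

$$
(g_\delta)_*\nu-\nu=\big([e,S_\delta e]+O(\delta^2)\big)\sigma,\tag{13}
$$

$$
e_\delta\circ g_\delta^{-1}\sim T_\delta e,\qquad T_\delta=I+(x-x_*)S_\delta+O(\delta^2).\tag{14}
$$

The equivalence holds at finite $N$, since both sides come from $(P_{M-1},P_M)$. It passes to the limit with the Schwarzian derivatives.

*The density.* Let $\delta\to0$ along a sequence for which $S_\delta/\delta\to S$ and $(g_\delta(x)-x)/\delta\to v(x)$. Here $v$ is a nonzero affine function. With $Q(u)=[u,Su]\ge0$, Eq. (13) gives, in the sense of distributions,

$$
-(v\nu)'=Q(e)\,\sigma=r\nu,\qquad r=Q(e)/\varphi' .\tag{15}
$$

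The function $r\ge0$ is real analytic, and $\nu$ has no atoms. Hence $\nu=\rho\,dx$. On each component of $\{v\ne0\}$, $\rho$ is analytic and is either positive or identically zero.

The function $v\rho$ is continuous and nonincreasing. It tends to $0$ at $+\infty$, and it vanishes at a zero of $v$, because $\rho$ is integrable at these places and $1/|v|$ is not. So $v\rho\ge0$, and $\rho$ vanishes to the right of any zero of $v$. We may place such a zero at the origin, and divide $v$ and $S$ by a positive constant. Two cases remain:

$$
\text{I.}\quad v=1,\ \ \{\rho>0\}=\mathbb R;\qquad\qquad \text{II.}\quad v=-x,\ \ \{\rho>0\}=(-\infty,0).
$$

In both cases $Q\ne0$, since otherwise $v\rho\equiv0$.

Thus $v$, and the analytic function $r$, are determined by $\nu$ alone. Every limit state has its own nonzero form $Q\ge0$, with $Q(e)=r\varphi'$ for the same $r$.

*A limit state reproduces itself.* We first show that

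$$
\varphi'\ \text{cannot stay between two positive constants near }+\infty .\tag{16}
$$

If it did, $\sigma$ would be finite near $+\infty$, and $H(x,t)^2\le C/(1+(x-t)^2)$ for large $x$. By (8) and dominated convergence, $\int H(x,t)^2d\sigma(t)\to0$ as $x\to+\infty$. Choose $y>x$ with $\varphi(y)=\varphi(x)+2\pi$. Then $e(y)=e(x)$, so (9) gives $\varphi'(x)=H(x,x)-H(x,y)\to0$. This contradiction proves (16).

Attach to each limit state the number $\kappa=\sqrt{\det Q}$. After an $SL_2(\mathbb R)$ change of coordinates, either $Q(u)=u_1^2$ and $(e_2/e_1)'=1/r$, or $Q(u)=\kappa|u|^2$ and the new phase obeys $\tilde\varphi'=\kappa/r$. In both cases, on an interval where $r>0$, the Schwarzian derivative of the slope of $e$ is

$$
\Big\{\int\frac{dx}r\,;\,x\Big\}+\frac{2\kappa^2}{r^2}.\tag{17}
$$

States with the same $\kappa$ are therefore equivalent. By (14) and (17), the invariant $\kappa_\delta$ of $e_\delta$ tends to $\kappa$.

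The possible values of $\kappa$ form a closed discrete set. To see this, suppose that some state has $\kappa>0$. Then $\tilde\Theta=e^{2i\tilde\varphi}$ is the image of $\Theta$ under a disc automorphism, and

$$
\tilde\Theta'/\tilde\Theta=2i\kappa/r .
$$

If $\tilde\Theta$ had no zero in the upper half-plane, $-\log|\tilde\Theta|$ would be a positive harmonic function vanishing on $\mathbb R$. Then $\tilde\varphi$ would be linear. Since $\varphi'\asymp\tilde\varphi'$, this contradicts (16). So the meromorphic continuation of $1/r$ has a simple pole. Its residue multiplied by $2i\kappa$ must be an integer for every limit state, which proves discreteness.

Consequently $\kappa_\delta=\kappa$ and $e_\delta\sim e$ for small $\delta$.

*The differential equation.* Eq. (14) now says that $L_\delta e(g_\delta^{-1}x)$ is parallel to $T_\delta(x)e(x)$ for a constant matrix $L_\delta$. Evaluating at three points where $e$ has distinct directions, we may take $L_\delta=I+O(\delta)$ with $\det L_\delta=1$. Along a subsequence, the first-order terms give a constant traceless matrix $W$ such that

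$$
[e,\ ve'-(W-xS)e]=0,\qquad\text{that is,}\qquad v\varphi'=[e,We]-xQ(e)\quad\text{on }\mathbb R .\tag{18}
$$

The form $Q$ cannot be definite. In case I, (18) would make $\varphi'$ negative for large $x$. In case II, it would contradict (16). So $Q$ has rank one.

On $\{\rho>0\}$ put $\Psi=\sqrt{\rho/\varphi'}\,e$. The limiting kernel relative to Lebesgue measure is

$$
\mathcal K(x,y)=\frac{[\Psi(x),\Psi(y)]}{y-x}.
$$

By (18), $v\Psi'=(W-xS)\Psi+\phi\Psi$ for a scalar function $\phi$, and $v\rho=[\Psi,(W-xS)\Psi]$. We differentiate the latter identity, using that the square of a traceless $2\times2$ matrix is scalar. This gives $(v\rho)'=-Q(\Psi)+2\phi\rho$. Comparison with (15) shows that $\phi=0$.

Choose $SL_2(\mathbb R)$ coordinates with $Q(u)=u_1^2$, and write $\Psi=(f,h)$ and $\mathcal D=v\,d/dx$. For real constants $a,b,q$ the system is

$$
\mathcal Df=af-qh,\qquad \mathcal Dh=(b-x)f-ah .
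$$

With $p=a^2-qb$, we obtain

$$
\mathcal D^2f=(p+qx)f,\qquad f^2=-(v\rho)',\qquad (h/f)'=1/r .\tag{19}
$$

By (8), $(f^2+h^2)/(1+x^2)$ is integrable. If $q\ne0$, then

$$
\mathcal K(x,y)=\frac{f(x)\,\mathcal Df(y)-\mathcal Df(x)\,f(y)}{q\,(x-y)} .\tag{20}
$$

*Case I.* Here $f\not\equiv0$ is square integrable at $+\infty$. For $q<0$ there is no such solution, since all solutions oscillate with amplitude of order $x^{-1/4}$. For $q=0$ such a solution grows exponentially at $-\infty$, contrary to (8). Hence $q>0$, and $f$ is a multiple of ${\rm Ai}(q^{1/3}(x+p/q))$.

*Case II.* Put $t=-x$. By (15), near $0$ the density is $t^\alpha$ times a positive analytic function, where $\alpha=r(0)-1$. Integrability gives $\alpha>-1$. Since $f^2=r\rho$, the function $f$ is $t^{\alpha/2}$ times an analytic function that does not vanish at $0$. Eq. (19) forces $p=\alpha^2/4$ and

$$
f={\rm const}\cdot t^{\alpha/2}\sum_{j\ge0}\frac{(-qt)^j}{j!\,\Gamma(j+\alpha+1)} .
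$$

For $q<0$ this grows faster than any power. For $q=0$, (19) gives $r=\alpha+1$ and $|h|\asymp t^{1+\alpha/2}$ at infinity. Both contradict (8). Hence $q>0$, and $f$ is a multiple of $J_\alpha(2\sqrt{qt})$.

*End of the proof of Theorem 1.* By (20), after an affine change of variable $\mathcal K$ is a positive multiple $\theta$ of the projection (3) or (4). By (9), $\mathcal K-\mathcal K^2$ has rank at most two. Hence $\theta=1$.

The last two identities in (19) determine $\mathcal K$ from $\rho$, so all limit states give the same kernel. By Lemma 1, all correlation measures converge along the full sequence. Hadamard's inequality bounds them by products of $\nu_N$, so the point processes converge. Since $\Lambda(\infty)=0$, no level escapes to $+\infty$, and the top levels converge jointly.

Finally, consider case II. By (iii), an element of $\Gamma$ with small $|g|=\delta>0$ fixes the endpoint $0$ of the support of $\nu$. By (i), it is a contraction. Define $N_{j+1}=M(N_j,\delta)$. Then $\Delta_{N_j}$ decays geometrically and $D_{N_{j+1}}-D_{N_j}=o(\Delta_{N_j})$. So $D_{N_j}$ tends to a finite limit $D$. For any $D'>D$ and large $j$,

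$$
P_0^2\,\mu\big((D',\infty)\big)\le\Lambda_{N_j}(0)\to0 .
$$

The support of $\mu$ is therefore bounded above. ∎

**D.** We turn to Theorem 2. The construction places a narrow well beyond the spectrum, in the spirit of the spectral outposts of Bertola and Lee [14].

Let $w$ and $\omega$ be nonzero, nonnegative, smooth functions of compact support, with ${\rm supp}\,w\subset(-\infty,R-1]$. Fix $n\ge1$, and let $P_j$ and $K_N$ refer to $w$. Define

$$
\ell=N^{-2n-1},\qquad\beta=\frac{\ell^{1-2n}}{K_N(R,R)},\qquad w_N(x)=w(x)+\frac\beta\ell\,\omega\Big(\frac{x-R}\ell\Big).
$$

**Lemma 5.** *The added term tends to zero in every $C^k$ norm. Along a subsequence of $N$, the top $n$ of the $N$ levels for $w_N$, in the variable $s=(x-R)/\ell$, converge in law to the $n$-level ensemble with weight $\omega$.*

*Proof.* Recall that $K_N(R,R)=\sup p(R)^2/\|p\|_w^2$ over polynomials of degree less than $N$. The choice $p=(x-\min{\rm supp}\,w)^{N-1}$ shows that it grows at least exponentially, which proves the first assertion. It grows at most exponentially, because $w$ is bounded below on an interval. So, with $N_-=N-n+1$, there is a subsequence on which $K_N(R,R)\le CK_{N_-}(R,R)$.

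Consider the contraction $\mathcal Rp(s)=\sqrt\beta\,p(R+\ell s)$ from the polynomials of degree less than $N$, with the norm of $L^2(w_N)$, into $L^2(\omega)$. The levels in the well form the determinantal process of $\mathcal R\mathcal R^*$. Let $\Pi$ be the projection in $L^2(\omega)$ onto the polynomials of degree less than $n$.

All zeros of $P_j$ lie below $R-1$, so $|P_j^{(k)}(R)|\le N^k|P_j(R)|$ for $j<N$. By Cauchy–Schwarz, the coefficient of $s^k$ in $\mathcal Rp$ has modulus at most

$$
\ell^{1/2-n}(\ell N)^k\,\|p\|_w/k! .
$$

For $k\ge n$ this is at most $N^{-1/2}\|p\|_w/k!$. Summing these rank-one maps shows that $(1-\Pi)\mathcal R\to0$ in Hilbert–Schmidt norm.

Conversely, given a polynomial $q$ of degree less than $n$, take

$$
p(x)=\beta^{-1/2}\,q\Big(\frac{x-R}\ell\Big)\frac{K_{N_-}(x,R)}{K_{N_-}(R,R)} .
$$

The last factor is $1+O(\ell N)$ in the well, so $\mathcal Rp\to q$. Also

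$$
\|p\|_w^2\le\frac{C\ell^{2-2n}}{\beta K_{N_-}(R,R)}=O(\ell).
$$

Hence $\|\mathcal R^*q\|\to\|q\|$. Together, these estimates give $\mathcal R\mathcal R^*\to\Pi$ in trace norm. The process in the well therefore converges to the $n$-level ensemble of $\omega$. ∎

By truncation and mollification, the ensembles with smooth compactly supported weights are weakly dense among all $n$-level ensembles. Choose a countable dense family for each $n$. List all the resulting pairs as $(n_j,\omega_j)$, repeating each infinitely often.

Start from a smooth compactly supported weight bounded by $\frac12e^{-2x^2}$. At stage $j\ge1$, use Lemma 5 to add a well such that, at some $N_j>N_{j-1}$, the rescaled top $n_j$ levels are within Prokhorov distance $2^{-j}$ of their target. Then add a smooth nonnegative function of compact support that is positive on $[-j,j]$.

Both additions can be taken below $2^{-j-2}e^{-2x^2}$ and with $C^j$ norm below $2^{-j}$. They can also be taken so small that the laws at the sizes already chosen change by less than $2^{-j}$ in total variation.

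The sum is a smooth positive weight $e^{-2V}\le e^{-2x^2}$. Its rescaled top $n$ levels approximate every $n$-level ensemble arbitrarily well, at arbitrarily large $N$. A diagonal argument completes the proof of Theorem 2. ∎

In summary, for a fixed strongly confining weight, the existence of a continuous edge limit along all $N$ already forces the Airy or Bessel law. The multicritical laws do occur for a fixed potential of this kind, but only along subsequences.

Neither continuity nor strong confinement can simply be dropped. The weight $\sum_{j\ge0}e^{-j^2}\delta_j$ freezes its top levels on a lattice. The weight $e^{-|\varepsilon|^{1/3}}$ on $\varepsilon<0$ has an indeterminate moment problem, so $K_N$ converges without rescaling, and the limit is neither (3) nor (4). We have not treated convergence of the largest level alone, nor the orthogonal and symplectic classes.
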